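\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sm}{\sigma_{\max}}
\newcommand{\tf}{t_{\rm f}}
\newcommand{\tim}{t_{\rm im}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}

\title{Guaranteed Impact Times against an Evading Target with Field-of-View Constraints: A Forbidden Band of Target Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which impact times an interceptor with field-of-view half-angle $\sm<\pi/2$ can guarantee against a slower target that maneuvers arbitrarily. Both vehicles are constant-speed point masses with bounded turn rates, in the plane or in space, and the interceptor observes the target's position and heading. Let $\nu<1$ be the speed ratio. When the interceptor's turn rate exceeds the target's by a sufficiently large factor, we give the least worst-case impact time error at long range in closed form, up to a term independent of the range. Such an interceptor can guarantee an exact impact time from all long ranges if and only if $\nu\le(1-\cos\sm)/2$ or $\nu>\cos\sm$. In the band between these values no finite turn rate suffices, and the unavoidable error grows linearly with range. The band is empty exactly when $\sm\ge\arccos(1/3)$. Just above the band, the required turn-rate ratio is of order $(\nu-\cos\sm)^{-1/2}$ in space and $(\nu-\cos\sm)^{-3/2}$ in the plane.
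\end{abstract}

\noindent\textbf{Keywords:} Impact time, Field-of-view constraints, Maneuvering target, Three-dimensional engagement, Differential games.

\section{Introduction}
Impact time guidance requires a vehicle to reach its target at an instant fixed in advance, usually so that several vehicles arrive together. At constant speed, the arrival can be postponed only by pointing away from the line of sight (LOS). A seeker with a limited field of view (FOV) restricts this freedom. The first question about such a system is therefore which impact times it can deliver at all.

Most of what is known concerns stationary targets, beginning with \cite{Jeon}. Kim and Kim \cite{Kim} expressed the timing requirement as a range error and used the lead angle as a virtual input, so that the FOV limit becomes a bound on that input. Samrat, Singh and Kumar \cite{SSK} carried this design to three dimensions. For an interceptor of speed $V$ at initial range $r_0$, they note that the impact time $\tf$ of any law must satisfy
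\begin{equation}\label{eq:stationary}
\frac{r_0}{V}\le \tf\le\frac{r_0}{V\cos\sm}.
\end{equation}
They also derive a sufficient subinterval for their own law, and they treat a constant-velocity target through its predicted interception point. Optimal guidance under the same constraint is studied in \cite{Lu}.

FOV-constrained impact time laws have also been proposed for maneuvering targets \cite{Bin,Cao}. These works analyze particular laws. An impact time has to be announced before the maneuver is known, however, and we know of no result that says what the best law can promise against every maneuver. Pursuit theory provides worst-case guarantees, but for other objectives. Cockayne \cite{Cockayne} and Rublein \cite{Rublein} studied point capture under curvature bounds. More recently, \cite{Patra} guarantees capture within a positive radius, and \cite{Wang} guarantees capture with directional alignment for a pursuer of variable speed. None of these four prescribes the time or imposes an FOV limit.

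This article finds the counterpart of \eqref{eq:stationary} for an evading target of constant speed $v<V$. Let $\omega$ and $\Omega$ be the turn-rate limits of the interceptor and the target, and put
\begin{equation}\label{eq:tpm}
\nu=\frac vV,\qquad \kappa=\cos\sm,\qquad
t_-=\frac{r_0}{V-v},\qquad
t_+=\begin{cases}\dfrac{r_0}{V\kappa+v},&\nu\le\kappa,\\[6pt] \infty,&\nu>\kappa.\end{cases}
\end{equation}
For point-mass kinematics with perfect state information, the contributions are as follows.
\begin{itemize}
\item If $\omega/\Omega$ is sufficiently large and $r_0\ge V/\Omega$, the least worst-case error for a desired time $\tf$ is $\max\{0,t_--\tf,\tf-t_+\}$, up to a term independent of $r_0$ and $\tf$. Every $\tf\in[t_-+2/\Omega,\,t_+-2/\Omega]$ can be met exactly against every maneuver (Theorem~\ref{thm:main}).
\item For $(1-\kappa)/2<\nu\le\kappa$, no impact time can be guaranteed from long range, whatever the value of $\omega$. A sufficiently agile interceptor can guarantee one against both slower and faster targets. This forbidden band disappears exactly when $\sm\ge\arccos(1/3)\approx70.53^\circ$ (Corollary~\ref{cor:band}).
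\item For large finite $\omega/\Omega$, the speed ratio above which the interceptor can wait indefinitely exceeds $\kappa$ by order $(\Omega/\omega)^2$ in space and $(\Omega/\omega)^{2/3}$ in the plane. Both orders are sharp, so the third dimension changes what is achievable (Theorem~\ref{thm:edge}).
\end{itemize}

Our range regulation adapts the range-error idea of \cite{Kim,SSK}. Re-aiming at sampling instants is in the spirit of \cite{KS}, and finishing along the target's own track is an old device in pursuit theory. The proofs are self-contained.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} derives the guidance strategies, proves the matching limits and combines the two. Section~\ref{sec:study} evaluates the formulas, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}
The interceptor $P$ and the target $E$ both move in $\mathbb R^d$, $d\in\{2,3\}$, according to
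\begin{equation}
\dot P=Vp,\quad |\dot p|\le\omega,\qquad \dot E=ve,\quad |\dot e|\le\Omega .
\end{equation}
The headings $p$ and $e$ are Lipschitz unit vectors, $0<v<V$, and $\omega,\Omega>0$. The lateral acceleration limits are thus $V\omega$ and $v\Omega$.

Write $r=|E-P|$ and $n=(E-P)/r$. Let $\sigma=\angle(p,n)$ be the effective lead angle and $\psi=\angle(e,n)$ the aspect angle. When $\psi=0$ the interceptor is directly behind the target. The relative motion obeys
\begin{equation}\label{eq:kin}
\dot r=v\cos\psi-V\cos\sigma,\qquad r\dot n=(I-nn^{\top})(ve-Vp).
\end{equation}
As in \cite{SSK}, the FOV constraint is $\sigma\le\sm$, with $0<\sm<\pi/2$. The initial state has range $r_0>0$ and satisfies this constraint. The initial headings are otherwise arbitrary.

\begin{assumption}
The interceptor knows $v$ and $\Omega$ and observes the target's position and heading. It has no knowledge of future maneuvers.
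\end{assumption}

Formally, a guidance law is a nonanticipative map from target motions to interceptor motions \cite{EK}. That is, two target motions that agree on $[0,t]$ produce interceptor motions that agree on $[0,t]$.

\begin{definition}
A law is \emph{admissible} if, for every target motion, the range first vanishes at a finite time $\tim$ and $\sigma\le\sm$ on $[0,\tim)$. The \emph{minimax impact time error} for a desired time $\tf>0$ is
\[
\Delta(\tf)=\inf_{\text{admissible laws}}\ \sup_{\text{target motions}}|\tim-\tf|,
\]
with $\inf\emptyset=\infty$. The time $\tf$ is \emph{guaranteed} if some admissible law gives $\tim=\tf$ for every target motion.
\end{definition}

\begin{problem}
Determine $\Delta(\tf)$ and the set of guaranteed impact times at long range.
\end{problem}

Throughout, we use the notation \eqref{eq:tpm} and the exponent
\[
\alpha=2\quad(d=3),\qquad \alpha=\tfrac23\quad(d=2).
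\]

\section{Main Results}\label{sec:main}
At long range the LOS turns slowly, so the target can point itself toward or away from the interceptor at will. At short range the LOS can turn faster than the target, and the interceptor can move behind it. From behind, the range rate can be set anywhere between $v-V$ and $v-V\kappa$. If $\nu>\kappa$, this interval contains zero in its interior, and the interceptor can wait. The following subsections make these observations precise.

In Sections~\ref{sec:range}--\ref{sec:analysis} the units are chosen so that $V=\Omega=1$. Then $v=\nu$, the symbol $\omega$ stands for the turn-rate ratio, and $|\dot r|\le2$, $|\dot n|\le2/r$.

\subsection{Derivation of Guidance Strategy for the Range}\label{sec:range}
Apart from their last stage, our laws consist of \emph{steps} of a common length $h\ge t_0:=3\pi/\omega$. A step may be interrupted in order to begin a new stage. A subscript $j$ on $r,n,e,\psi$ denotes the value at the start $t_j$ of a step.

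At $t_j$ the interceptor selects a commanded lead angle $\sigma_j\in[0,\sm]$ and a unit vector $m_j\perp n_j$. It then flies
\[
p(t)=R(t)q(t),\qquad \dot R=(\dot n n^{\top}-n\dot n^{\top})R,\qquad R(t_j)=I .
\]
The matrix $R(t)$ is a rotation taking $n_j$ to $n(t)$, so $\sigma(t)=\angle(q(t),n_j)$. The unit vector $q$ moves at speed $\omega/2$ from $p(t_j)$ to
\[
q_j=\cos\sigma_j\,n_j+\sin\sigma_j\,m_j
\]
and then rests. In space, $q$ first changes its angle to $n_j$ monotonically and then rolls about $n_j$. In the plane, it follows the arc inside the FOV. This \emph{transition} has length at most $3\pi/2$, so it ends within time $t_0$.

Together with \eqref{eq:kin}, these rules form an ordinary differential equation that is uniquely solvable while $r>0$ and uses only current data. The construction has two properties.
\begin{enumerate}
\item[(S1)] $\sigma\le\sm$ always, and $|\dot p|\le|\dot n|+\omega/2\le\omega$ whenever $r\ge4/\omega$.
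\item[(S2)] If $\sigma(t_j)=\sigma_j$, then in space $\sigma$ is constant during the step. In the plane this holds if $m_j$ lies on the same side of the LOS as $p(t_j)$.
\end{enumerate}

\begin{lemma}\label{lem:range}
Let $c>0$ and $4/\omega\le\rho<r_0$, and define the range error $\zeta=r-(r_0-ct)$. Command $\sigma_j=0$ if $\zeta(t_j)>0$ and $\sigma_j=\sm$ otherwise. Take $m_j$ along the component of $p(t_j)$ normal to $n_j$, and arbitrary if that component vanishes. Then, up to the first time $t_\rho$ at which $r=\rho$,
\begin{equation}\label{eq:corridor}
r_0-\max\{c,\kappa+\nu\}\,t-6h\ \le\ r(t)\ \le\ r_0-\min\{c,1-\nu\}\,t+6h .
\end{equation}
\end{lemma}
\begin{proof}
The upper bound is immediate if $\zeta(t)\le0$. Otherwise let $t'$ be the last zero of $\zeta$ before $t$. From $t'+2h$ until $t$ we have $\sigma=0$, and hence $\dot r\le-(1-\nu)$. On $[t',t'+2h]$ we use $\dot r\le2$. Thus
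\[
r(t)\le r_0-ct'-(1-\nu)(t-t')+6h,
\]
which gives the upper bound. The lower bound is proved in the same way, because $\sigma=\sm$ implies $\dot r\ge-(\kappa+\nu)$.
\end{proof}

\subsection{Derivation of Guidance Strategy at Short Range}\label{sec:short}
We first fix the design constants. Let $f(x)=x^2(1-x)^2$ and $g(x)=x^2(x-1)$, so that $|f'|\le1/4$ and $|g'|\le1$ on $[0,1]$. Define $\beta>0$ and $\psi_1\in(0,\pi/4)$ by
\begin{equation}\label{eq:beta}
1+4\beta=\int_0^1\sqrt{1+\big(\tfrac12\sm f'\big)^2}\,dx,\qquad \tan2\psi_1=\frac\beta4 .
\end{equation}
Then $\beta\le\sm/32$. Next put
\begin{gather*}
\sigma_0=\arccos\frac{1+\nu}2,\qquad \sigma^\flat(\psi)=\arccos(1-\nu+\nu\cos\psi),\\
\gamma=\tfrac12\min\{\sin\sm,\ \sin\sigma_0,\ \sin\sigma^\flat(\psi_1/2),\ 1-\nu\},\qquad \Lambda=\exp(12/\gamma),\\
\rmax=\min\Big\{\frac\gamma2,\ \nu,\ \frac{(1-\nu)\sm}{12}\Big\},\qquad \rho=\frac{\rmax}{2\Lambda},\qquad \rmin=\frac{\rho}{2\Lambda}.
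\end{gather*}
None of these constants depends on $\omega$.

The step length is $h=\omega^{-1/3}$, except in Theorem~\ref{thm:laws}(c) with $d=3$, where it is $h=72\pi/(\gamma\omega)$. In both cases $h\to0$ as $\omega\to\infty$, and $t_0\le\gamma h/24$ for large $\omega$. The constants in $O(\cdot)$ and the threshold meant by ``large $\omega$'' depend only on $\nu$ and $\sm$. They are uniform for $\nu$ in compact subsets of $(0,1)$. In particular, for large $\omega$, (S1) applies whenever $r\ge\rmin/2$.

Write $e_j=\cos\psi_j\,n_j+\sin\psi_j\,k_j$ with a unit vector $k_j\perp n_j$, chosen arbitrarily if $\sin\psi_j=0$. Call a step \emph{aimed} if $m_j=-k_j$. An aimed step moves the interceptor toward the target's tail.

\begin{lemma}\label{lem:los}
Let $\omega$ be large and $r_j\in[\rmin,\rmax]$. During any step, $r$ and $\psi$ change by $O(h)$. If the step is aimed and $\sin\sigma_j\ge2\gamma$, then
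\begin{equation}\label{eq:los}
\psi_{j+1}\le\max\Big\{\psi_j-\frac{\gamma h}{r_j},\ \frac{3h}{\rmin}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The rates of $r,n,e$ and $R$ are bounded independently of $\omega$, which gives the first claim. For the second, put
\[
\theta=(\nu\sin\psi_j+\sin\sigma_j)\frac h{r_j}\in\Big[\frac{2\gamma h}{r_j},\frac{2h}{r_j}\Big].
\]
After the transition $p=q_j+O(h)$, so \eqref{eq:kin} gives $\dot n=(\theta/h)k_j+O(h)$. During the transition $|\dot n-(\theta/h)k_j|\le5/r_j$.

Hence $n_{j+1}$ lies within angle $6t_0/r_j+O(h^2)$ of $\cos\theta\,n_j+\sin\theta\,k_j$. The latter vector makes the angle $|\psi_j-\theta|$ with $e_j$. Also $\angle(e_j,e_{j+1})\le h\le\rmax h/r_j$. Therefore
\[
\psi_{j+1}\le|\psi_j-\theta|+\Big(\frac{6t_0}h+\rmax+O(h)\Big)\frac h{r_j}\le|\psi_j-\theta|+\frac{\gamma h}{r_j}.
\]
The cases $\psi_j\ge\theta$ and $\psi_j<\theta$ give the two terms in \eqref{eq:los}.
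\end{proof}

The next lemma converts approximate alignment and approximate timing into an exact interception.

\begin{lemma}\label{lem:terminal}
Let $\omega$ be large. Suppose that at a time $t_*$ we have $\sigma\le\sm$, $\psi\le\psi_1$ and $r\in[\rmin,\rmax]$, and let $T$ satisfy
\[
1+\frac\beta2\le\frac{(1-\nu)(T-t_*)}{r}\le1+2\beta .
\]
Then the interceptor can ensure $\tim=T$ for every subsequent target motion, within the FOV and turn-rate limits.
\end{lemma}
\begin{proof}
Spend time $t_0$ on a transition to $\sigma=0$, and put $t_1=t_*+t_0$. From now on, symbols without an argument denote values at $t_1$. Set $\tau=T-t_1$ and $L=(1-\nu)\tau$. For large $\omega$,
\[
p=n,\qquad \psi\le2\psi_1,\qquad 1+\beta/3\le L/r\le1+3\beta,\qquad \tau\le\sm/4 .
\]

Choose a unit vector $u\perp n$, and let $w=e/\cos\psi-n$. Then $w\perp n$ and $|w|\le\beta/4$. For $0\le\lambda\le\sm/2$, consider the curve
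\[
x\mapsto P+r\,[\,xn+\lambda f(x)u+g(x)w\,],\qquad 0\le x\le1 .
\]
It joins $P$ to $E$, with initial direction $p$ and final direction $e$. Its curvature is $O(1)$, and its tangents are within $\sm/4$ of $n$. Its length is at most $r(1+\beta/4)$ for $\lambda=0$. By \eqref{eq:beta}, its length is at least $r(1+4\beta-\beta/4)$ for $\lambda=\sm/2$. Choose $\lambda$ so that the length equals $L$.

Let $Y(s)$, $0\le s\le L$, be this curve parametrized by arc length. Continue it along the target's track by
\[
Y(s)=E\big(t_1+(s-L)/\nu\big),\qquad L\le s\le\tau .
\]
The curve $Y$ is $C^1$, and its curvature on the second part is at most $1/\nu$. So for large $\omega$ the interceptor can fly $P(t)=Y(t-t_1)$.

The target is at $E(t)=Y(L+\nu(t-t_1))$, which is ahead by the arc length $(1-\nu)(T-t)$. Thus the interceptor uses only parts of the track that the target has already flown, and $P(T)=E(T)$.

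On the second part of $Y$, the tangents are within $2\psi_1+\tau\le\sm/2$ of $n$. All tangents of $Y$ therefore lie in the convex cone of half-angle $\sm/2$ about $n$. For $t<T$, the chord $E(t)-P(t)$ is then nonzero and lies in the same cone. Hence $\sigma(t)\le\sm$.
\end{proof}

\begin{theorem}\label{thm:laws}
Let $\omega$ be large and $r_0\ge1$.
\begin{enumerate}
\item[(a)] If $\nu\le\kappa$, then for every $\tf>0$ some admissible law ensures
\[
\min\{\tf,t_+\}-1\le\tim\le\max\{\tf,t_-\}+2 .
\]
\item[(b)] If $2\nu\le1-\kappa$, some impact time is guaranteed, and so is every $\tf$ with $t_-+1\le\tf\le r_0/(\kappa+\nu)-1$.
\item[(c)] There is a constant $C_1$, uniform for $\nu$ in compact subsets of $(0,1)$, such that $\nu-\kappa\ge C_1\omega^{-\alpha}$ implies that every $\tf\ge t_-+2$ is guaranteed.
\end{enumerate}
\end{theorem}
\begin{proof}
Each law begins with Lemma~\ref{lem:range} and ends with Lemma~\ref{lem:terminal}. We may assume $6h<\rho$.

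\emph{Alignment stage, used in (a) and (c).} From $t_\rho$, take aimed steps with $\sigma_j=\sm$ until the sum of $h/r_j$ over these steps first reaches $\pi/\gamma$. Call that time $t_a$, and let $r_a=r(t_a)$.

As long as $r_j\ge\rmin$, the sum stays below $4/\gamma$ and $|\log(r_{j+1}/r_j)|\le3h/r_j$. By induction, $r_j\in[\rho/\Lambda,\Lambda\rho]$ throughout the stage. Using \eqref{eq:los} as well, we obtain
\begin{equation}\label{eq:aligned}
t_a-t_\rho\le\frac{4\Lambda\rho}\gamma\le1,\qquad \psi(t_a)\le\frac{3h}{\rmin},\qquad \frac{(1+\beta)r_a}{1-\nu}\le1 .
\end{equation}

\emph{Part (a).} Take $c=r_0/\tf$. Since $\rho+6h\le\rmax\le\nu$, the bounds \eqref{eq:corridor} give
\[
\min\{\tf,t_+\}-1\le t_\rho\le\max\{\tf,t_-\}.
\]
Align, and then apply Lemma~\ref{lem:terminal} with $t_*=t_a$ and $T=t_a+(1+\beta)r_a/(1-\nu)$. By \eqref{eq:aligned}, $t_\rho\le T\le t_\rho+2$.

\emph{Part (b).} Put $z=\beta\rho/\Lambda$. For $c$ in the nonempty interval $[\kappa+\nu,1-\nu]$, let
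\[
\tf=\frac{r_0-\rho}{c}+\frac{\rho+z}{1-\nu}.
\]
As $c$ varies, these times cover a nonempty interval containing all those in the statement. We show that each is guaranteed.

With this $c$, \eqref{eq:corridor} gives $|\zeta|\le6h$. Hence at $t=t_\rho$,
\begin{equation}\label{eq:schedule}
r(t)=(1-\nu)(\tf-t)-z+O(h).
\end{equation}
Continue with aimed steps and $\sigma_j=\sigma^\flat(\psi_j)$. This command is allowed because $\cos\sigma^\flat\ge1-2\nu\ge\kappa$. Stop at the time $t_*$ defined by
\[
(1-\nu)(\tf-t_*)=(1+\beta)\rho/\Lambda .
\]

While $r\in[\rmin,\rmax]$, outside the transitions we have
\[
\dot r=\nu\cos\psi-\cos\sigma^\flat(\psi_j)=-(1-\nu)+O(h).
\]
The transitions take total time $O(t_0/h)=O(h^2)$. So \eqref{eq:schedule} persists until $t_*$. The range stays in $[\rmin,\rmax]$ and falls from $\rho$ to $\rho/\Lambda+O(h)$. Consequently
\[
\sum_j\frac h{r_j}=\frac{\log\Lambda}{1-\nu}+O(h)>\frac\pi\gamma .
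\]

Whenever $\psi_j\ge\psi_1/2$, we have $\sin\sigma_j\ge2\gamma$, and \eqref{eq:los} lowers $\psi$ by at least $\gamma h/r_j$. Thus $\psi_j$ falls below $\psi_1/2$ at some step, and afterwards $\psi\le\psi_1/2+O(h)\le\psi_1$. Lemma~\ref{lem:terminal} now applies at $t_*$ with $T=\tf$.

\emph{Part (c).} Take $c=1-\nu$, so that $t_\rho\le t_-$, and align. By \eqref{eq:aligned}, the time
\[
t_*=\tf-\frac{(1+\beta)r_a}{1-\nu}
\]
is at least $t_a$. On $[t_a,t_*]$, take aimed steps with $\sigma_j=\sm$ if $r_j\le r_a$, and with $\sigma_j=\sigma_0$ otherwise. Here $\sigma_0\le\sm$ because $\nu\ge\kappa$. We claim that $|r-r_a|\le6h$ on this interval, however long it is.

As long as $r\in[\rmin,\rmax]$, Lemma~\ref{lem:los} gives $\psi=O(h)$. Hence $\nu\cos\psi\ge\nu-C_2h^2$ for a constant $C_2$. There are three kinds of steps to consider.
\begin{itemize}
\item If $r_j>r_a$, then $r_{j+1}-r_j\le-(1-\nu)h/2+t_0\le0$.
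\item If $r_j\le r_a$ and $d=2$, then
\[
r_{j+1}-r_j\ge(\nu-\kappa-C_2h^2)h-t_0 .
\]
This is nonnegative when $\nu-\kappa\ge(C_2+3\pi)\omega^{-2/3}$.
\item If $r_j\le r_a$, $d=3$, and the preceding command was also $\sm$, then $\sigma\equiv\sm$ during the step by (S2). So
\[
r_{j+1}-r_j\ge(\nu-\kappa-C_2h^2)h .
\]
This is nonnegative when $\nu-\kappa\ge C_2(72\pi/\gamma)^2\omega^{-2}$.
\end{itemize}
Choose $C_1$ accordingly. The only remaining steps are those in space with $r_j\le r_a<r_{j-1}$. Since any step changes $r$ by at most $2h$, induction gives $r_a-4h\le r_j\le r_a+2h$. This proves the claim and keeps $r$ in $[\rmin,\rmax]$. Lemma~\ref{lem:terminal} applies at $t_*$ with $T=\tf$.
\end{proof}

\begin{remark}
The two exponents come from (S2). In space, the interceptor can reverse its lateral motion by rolling around the FOV cone. In the plane, each reversal passes through $\sigma=0$ and costs range. The next subsection shows that no planar law avoids this cost.
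\end{remark}

\subsection{Analysis of Arbitrary Guidance Laws}\label{sec:analysis}
We now prove limits that hold for every law and every initial range.

\begin{theorem}\label{thm:limits}
Fix an admissible law.
\begin{enumerate}
\item[(a)] Some target motion gives $\tim\ge t_--\pi\nu/(1-\nu)$.
\item[(b)] If $\nu<\kappa$, some target motion gives
\[
\tim\le\frac{r_0}{\kappa+\nu}+7+\frac7\kappa+\frac4{\kappa-\nu}.
\]
\item[(c)] There is $c_1>0$, depending only on $\sm$, with the following property. If $\omega\ge1$ and $0\le\nu-\kappa\le c_1\omega^{-\alpha}$, some target motion gives
\[
\tim\le\frac{r_0}{\kappa+\nu}+8+\frac7\kappa+\frac{4\omega^\alpha}{c_1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), the target turns at full rate to the heading $n(0)$ and keeps it. Then $\int_0^\infty(1-e\cdot n(0))\,dt\le\pi$, so
\[
n(0)\cdot(E-P)(t)\ge r_0-(1-\nu)t-\pi\nu .
\]
Setting $t=\tim$ gives the bound.

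For (b) and (c), the target first approaches the interceptor and then flies straight.

\emph{The approach.} Let $t_4$ be the first time with $r\le4$, and let $\delta>0$ be small. On $[j\delta,(j+1)\delta]$, the target turns at full rate toward $-n(j\delta)$ and stops turning if it gets there. From $t_4$ on, it flies straight. Because the law is nonanticipative, this defines a target motion by induction on $j$.

Before $t_4$ we have $|\dot n|\le1/2$. The angles $\chi_j=\pi-\psi(j\delta)$ therefore satisfy
\[
\chi_{j+1}\le\max\{\chi_j-\delta,0\}+\delta/2 .
\]
Hence $\pi-\psi(t)\le\delta$ for $2\pi+\delta\le t<t_4$, and the FOV constraint gives $\dot r\le-\kappa-\nu\cos\delta$ there. At earlier times $\dot r\le1$. Taking $\delta$ small, depending on $r_0$, we get
\begin{equation}\label{eq:t4}
t_4\le2\pi+\delta+\frac{r_0+2\pi+\delta}{\kappa+\nu\cos\delta}\le\frac{r_0}{\kappa+\nu}+7+\frac7\kappa .
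\end{equation}
If $\nu<\kappa$, then $\dot r\le-(\kappa-\nu)$ at all times, and (b) follows.

\emph{The straight flight in case (c).} For $t_4\le t<\tim$, write
\[
\dot r=(\nu-\kappa)-\Phi,\qquad \Phi=\nu(1-\cos\psi)+(\cos\sigma-\kappa).
\]
Both terms of $\Phi$ are nonnegative. Let $y$ and $p_\perp$ be the components of $E-P$ and $p$ normal to the constant vector $e$, so that $\dot y=-p_\perp$. Put $s=\sin\sm$. We use two pointwise bounds.

First, when $r\le5$,
\begin{equation}\label{eq:phi1}
\Phi\ge\frac\kappa2\sin^2\psi\ge\frac{\kappa}{50}|y|^2 .
\end{equation}

Second, there is $c_2>0$, depending only on $\sm$, such that
\begin{equation}\label{eq:phi2}
|p_\perp|\le s/2\quad\Longrightarrow\quad\Phi\ge c_2 .
\end{equation}
To see this, let $\theta_1=\arcsin(s/2)\le\pi/6$ and $\eta=(\sm-\theta_1)/2\in(0,\pi/4)$. If $\psi\ge\eta$, then $\Phi\ge\kappa(1-\cos\eta)$. If $\psi<\eta$, then $\angle(p,e)\le\sigma+\psi<3\pi/4$, so $|p_\perp|\le s/2$ forces $\angle(p,e)\le\theta_1$. In that case $\sigma\le\sm-\eta$ and $\Phi\ge\cos(\sm-\eta)-\kappa$.

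Let $H=s/(8\omega)$ in space and $H=\omega^{-1/3}$ in the plane. In both cases $s/(8\omega)\le H\le1$. Consider an interval $J\subset[t_4,\tim)$ of length $H$ that begins with $r\le4$. Since $\dot r\le1$, we have $r\le5$ on $J$.

Suppose that $|p_\perp|\le s/4$ somewhere in $J$. The turn-rate bound then gives $|p_\perp|\le s/2$ on a subinterval of length at least $s/(8\omega)$. By \eqref{eq:phi2},
\[
\int_J\Phi\,dt\ge\frac{c_2s}{8\omega}.
\]

Suppose instead that $|p_\perp|>s/4$ throughout $J$. Then there is a fixed unit vector $u$ with $u\cdot p_\perp\ge s/8$ on $J$. In the plane, this is because $p_\perp$ cannot change sign. In space, it is because $p_\perp$ varies by at most $\omega H=s/8$. Thus $u\cdot y$ decreases at rate at least $s/8$, and \eqref{eq:phi1} gives
\[
\int_J\Phi\,dt\ge\frac\kappa{50}\Big(\frac s8\Big)^2\frac{H^3}{12}.
\]

In either case, the mean of $\Phi$ over $J$ is at least a positive constant times $\min\{(\omega H)^{-1},H^2\}$. By the choice of $H$, the mean is at least $2c_1\omega^{-\alpha}$ for some $c_1>0$ depending only on $\sm$.

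If $\nu-\kappa\le c_1\omega^{-\alpha}$, the range therefore drops by at least $c_1\omega^{-\alpha}H$ across $J$. Applying this to successive intervals gives $\tim-t_4\le4\omega^\alpha/c_1+1$. With \eqref{eq:t4}, this proves (c).
\end{proof}

\subsection{Achievable Impact Time}
We return to physical units and combine the two preceding theorems.

\begin{theorem}\label{thm:main}
Fix $d\in\{2,3\}$, $\nu\in(0,1)$ and $\sm\in(0,\pi/2)$. There is $C=C(\nu,\sm)$ such that, if $\omega\ge C\Omega$ and $r_0\ge V/\Omega$, then for all $\tf>0$,
\begin{equation}\label{eq:value}
-\frac K\Omega\ \le\ \Delta(\tf)-\max\{0,\ t_--\tf,\ \tf-t_+\}\ \le\ \frac2\Omega .
\end{equation}
Moreover, every $\tf$ with $t_-+2/\Omega\le\tf\le t_+-2/\Omega$ is guaranteed. The constant $K$ depends only on $\nu$ and $\sm$, except when $\nu=\kappa$, where it also depends on $\omega/\Omega$. The left inequality holds for all $\omega>0$ and $r_0>0$.
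\end{theorem}
\begin{proof}
The left inequality follows from Theorem~\ref{thm:limits}. Use part (a) always, part (b) when $\nu<\kappa$, and part (c) when $\nu=\kappa$. If $\omega<\Omega$ in the last case, note that an admissible law remains admissible when $\omega$ is raised to $\Omega$.

Let $\nu\le\kappa$. The right inequality is Theorem~\ref{thm:laws}(a). The stated interval can be nonempty only if $2\nu<1-\kappa$, and then Theorem~\ref{thm:laws}(b) applies.

Let $\nu>\kappa$, and take $C$ so large that Theorem~\ref{thm:laws}(c) applies. This gives the stated interval. Guaranteeing the time $\max\{\tf,t_-+2/\Omega\}$ gives the right inequality.
\end{proof}

\begin{corollary}\label{cor:band}
Fix $d$, $\nu$ and $\sm$ as above.
\begin{enumerate}
\item[(a)] If $\nu\le(1-\kappa)/2$ or $\nu>\kappa$, and $\omega\ge C\Omega$, then some impact time is guaranteed from every initial state with $r_0\ge V/\Omega$.
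\item[(b)] If $(1-\kappa)/2<\nu\le\kappa$, then for every $\omega>0$ and every $\tf$,
\begin{equation}\label{eq:gap}
\Delta(\tf)\ \ge\ \frac{2\nu+\kappa-1}{2(1-\nu)(\kappa+\nu)}\,\frac{r_0}V-\frac K\Omega .
\end{equation}
In particular, no impact time is guaranteed from sufficiently long range. If $\omega\ge C\Omega$ and $r_0\ge V/\Omega$, the choice $\tf=(t_-+t_+)/2$ attains the leading term up to $2/\Omega$.
\end{enumerate}
The band of speed ratios in (b) is empty if and only if $\sm\ge\arccos(1/3)$.
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:laws}(b) and (c). In the band we have $t_+<t_-$. The maximum in \eqref{eq:value} is then smallest at the midpoint, where it equals $(t_--t_+)/2$. This is the leading term of \eqref{eq:gap}. Finally, $(1-\kappa)/2<\kappa$ if and only if $\kappa>1/3$.
\end{proof}

The last result locates the transition at $\nu=\kappa$ when the turn-rate ratio is large but finite.

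\begin{theorem}\label{thm:edge}
There are $c_0,C_0>0$, depending only on $\sm$, with the following properties. Let $\omega\ge C_0\Omega$, $r_0\ge V/\Omega$ and $\kappa\le\nu\le(1+\kappa)/2$. Recall that $\alpha=2$ in space and $\alpha=2/3$ in the plane.
\begin{enumerate}
\item[(a)] If $\nu-\kappa\ge C_0(\Omega/\omega)^\alpha$, every $\tf\ge t_-+2/\Omega$ is guaranteed.
\item[(b)] If $\nu-\kappa\le c_0(\Omega/\omega)^\alpha$, every guaranteed time satisfies
\[
\tf\le\frac{r_0}{V\kappa+v}+\frac{C_0}\Omega\Big(\frac\omega\Omega\Big)^{\alpha}.
\]
If in addition $\sm<\arccos(1/3)$, no time is guaranteed from sufficiently long range.
\end{enumerate}
\end{theorem}
\begin{proof}
The interval $[\kappa,(1+\kappa)/2]$ is a compact subset of $(0,1)$, so (a) follows from Theorem~\ref{thm:laws}(c). The bound in (b) follows from Theorem~\ref{thm:limits}(c). If $\kappa>1/3$, then $\kappa+\nu\ge2\kappa>1-\kappa\ge1-\nu$. For large $r_0$ this bound is then incompatible with Theorem~\ref{thm:limits}(a).
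\end{proof}

\begin{remark}\label{rem:radius}
Suppose that $\nu<\kappa$ and that interception is declared at the range $4V/\omega<r_0$. Then no agility assumption is needed for the leading term of \eqref{eq:value}. Apply Lemma~\ref{lem:range} with $\rho=4/\omega$, $h=t_0$ and $c=r_0/\tf$. Together with $\dot r\le\nu-\kappa$, it gives the upper bound with remainder $O(1/\omega)$. The proofs of Theorem~\ref{thm:limits}(a) and (b) give the lower bound with remainder $O(1/\Omega+1/\omega)$.
\end{remark}

\section{Performance Study}\label{sec:study}
This section evaluates the formulas above. No simulation is involved. The forbidden band is approximately $(0.067,0.866]$ for $\sm=30^\circ$ and $(0.146,0.707]$ for $\sm=45^\circ$. It is exactly $(1/4,1/2]$ for $\sm=60^\circ$, the value used in \cite{SSK}. Table~\ref{tab:values} lists the leading terms in this last case.

\begin{table}[ht]
\centering
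\caption{Long-range leading terms in units of $r_0/V$, for $\sm=60^\circ$ and a sufficiently large turn-rate ratio.}\label{tab:values}
\begin{tabular}{cccc}
\toprule
$\nu$ & $t_-$ & $t_+$ & $\inf_{\tf}\Delta(\tf)$\\
\midrule
$0.1$ & $1.111$ & $1.667$ & $0$\\
$1/4$ & $1.333$ & $1.333$ & $0$\\
$1/3$ & $1.500$ & $1.200$ & $0.150$\\
$1/2$ & $2.000$ & $1.000$ & $0.500$\\
$0.6$ & $2.500$ & $\infty$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The moving-target example of \cite{SSK} has $\nu=1/3$, which lies inside the band. That example succeeds because its target flies straight. If the target may turn, then at long range every law has a worst-case error of at least $15\%$ of $r_0/V$, to leading order.

The return to zero error in the last row depends on the target being unable to slow down. A target that could drop its speed below $V\kappa$ would do so after the approach in Theorem~\ref{thm:limits}, and waiting behind it would no longer be possible.

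\section{Conclusion}\label{sec:conclusion}
For a sufficiently agile constant-speed interceptor and a slower constant-speed evader, we determined the minimax impact time error under an FOV constraint, up to a term independent of the range. Exact impact times can be guaranteed from long range precisely outside the band $(1-\cos\sm)/2<\nu\le\cos\sm$. Inside the band the obstruction comes from the seeker, and no finite lateral acceleration removes it. Just above the band, motion in space needs a turn-rate advantage of strictly lower order than motion in the plane.

The impossibility results within the band hold for every turn rate. The constructions of exact interception are existence results, and the constant $C$ that they yield is far too large for design use. The least sufficient turn-rate ratio is not determined here. Autopilot lag and measurement errors also remain to be treated.

\end{document}
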